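# The Price of Vectorization for Trace Correlation: A Detection Boundary under Matrix Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trace correlation, like Euclidean distance and kernel tests, sees a sample of $p\times q$ matrices only through their trace inner products. We determine how much power this costs when there are $H$ equally likely classes, the class centers have independent $\mathcal N(0,\delta^2)$ entries, and the noise is standard matrix Cauchy. Let $p\le q$, let $n$ be the sample size, and put $\theta=n\delta^2(pq)^{1/2}$. We prove that no test based on trace inner products has nontrivial power if $g\theta\to0$. The gain $g$ equals $1$, $(n/q)^{1/2}$, $(n/q)^{3/2}p^{-1/2}$ and $p$ in four regimes, separated by $n=q$, $qp^{1/2}$ and $pq$. For fixed $H$, $n,q\to\infty$ and $p\delta^2\le1$, this bound is attained with no logarithmic gap. Under the same conditions, trace correlation has gain $1$ at every sample size, while an explicit kernel trace correlation has gain $p$, which is rate-optimal among all tests.

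*Key words and phrases:* detection boundary, Gram matrix, independence test, matrix-valued object, trace correlation.

## 1. Introduction

Testing whether a random matrix depends on a class label is a basic task in the analysis of images and other two-way data. Zhao and Zhu (preprint) proposed trace correlation for this purpose. In their Example 2, Gaussian class centers are corrupted by matrix $t$ noise with one degree of freedom. There the trace correlation test is far more powerful than five competitors applied to the vectorized data.

All six tests depend on the matrices $X_1,\ldots,X_n$ only through the products $\langle X_i,X_j\rangle=\mathrm{tr}(X_i^{\mathrm T}X_j)$. So do the kernel trace correlations built from Gaussian, Laplacian or inverse multiquadric functions of the Frobenius distance. We call any such procedure a *Gram test*. It is unchanged by a common rotation of the vectorized data, so it is never told which entries share a row or a column. We ask how far trace correlation can be improved within this class, and what is gained by leaving it.

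We answer both questions, up to constants, for the model of that example with identity row covariance. As an illustration, take $p\times p$ matrices whose class centers have entries of variance $p^{-3}$. The normalized trace correlation diverges only when $n\gg p^2$. The critical sample size is $p^{8/5}$ for the best Gram test and $p$ for the best test of any kind. The intermediate exponent arises because a Gram test can learn part of the matrix structure from the noise itself.

The loss of power of particular distance and kernel statistics in high dimensions was studied by Ramdas et al. (2015) and Zhu et al. (2020). Wang, Peng and Li (2015) showed the benefit of spatial signs under heavy tails, and trace correlation uses a similar normalization. The closest lower bounds for a whole invariant class concern rotation-invariant learning algorithms; see Ng (2004), Li, Zhang and Arora (2021), Warmuth et al. (2024) and Ghosh et al. (2026). Those bounds exploit a structured target, such as a sparse one. In our problem the signal is isotropic, and all the structure lies in the noise. Gram matrices have also been compared with Gaussian ensembles when the dimension is much larger than the sample size (Bubeck and Ganguly, 2018). Our lower bound needs no such approximation and holds for every $n$. We are not aware of an earlier detection boundary for Gram tests under matrix-variate heavy-tailed noise.

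Section 2 gives the boundary for Gram tests. Section 3 constructs a rate-optimal kernel trace correlation, and Section 4 contains a brief discussion. All proofs are in the Supplementary Material that follows.

## 2. The Detection Boundary

### 2.1 The model

Write $\|\cdot\|$ for the Frobenius norm and put $D=pq$. We observe
$$X_i=\delta C_{Y_i}+E_i,\qquad E_i=S_i^{-1/2}Z_i,\qquad i=1,\ldots,n, \tag{2.1}$$
together with the labels $Y_i$, which are uniform on $\{1,\ldots,H\}$. The $p\times q$ matrices $C_h$ and $Z_i$ have independent standard normal entries, and $S_i$ is Wishart $W_p(p,I)$. All these objects are independent. Thus $E_i$ is standard matrix $t$ with one degree of freedom (Gupta and Nagar, 1999, Chapter 4). This family is closed under transposition, so we assume $p\le q$.

Fix $\alpha\in(0,1)$. A possibly randomized test has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever the $X_i$ are i.i.d., from any distribution, and independent of the uniform labels. Its *power* is its rejection probability under (2.1), averaged over the centers. Define
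$$\theta=n\delta^2D^{1/2},\qquad k=\min\{\max(n/q,1),p\},\qquad g=\max(k^{1/2},\,k^{3/2}p^{-1/2}).$$
The gain $g$ takes the following values.

| Sample size | $n\le q$ | $q\le n\le qp^{1/2}$ | $qp^{1/2}\le n\le pq$ | $n\ge pq$ |
|---|---|---|---|---|
| $g$ | $1$ | $(n/q)^{1/2}$ | $(n/q)^{3/2}p^{-1/2}$ | $p$ |

### 2.2 The rationale

The following heuristic explains $g$ when $n\le D$. The noise is close to having low rank: removing its $k$ leading singular components reduces its squared norm from order $D$ to order $D/k$. Describing these components for the whole sample takes about $nkq$ numbers, and the Gram matrix supplies $n^2$. A Gram test may therefore hope to remove $k\approx n/q$ components, leaving noise of variance $\sigma^2\approx D/k$ in each inner product.

The signal enters $\langle X_i,X_j\rangle$ in two ways. The term $\delta^2\langle C_{Y_i},C_{Y_j}\rangle$ shifts the mean, with signal-to-noise ratio $n\delta^2D/\sigma\approx\theta k^{1/2}$. The term $\delta\langle C_{Y_i},E_j\rangle$ correlates rows that share a label, with signal-to-noise ratio $n^{3/2}\delta^2D/\sigma^2\approx\theta k^{3/2}p^{-1/2}$. The theorems below show that both effects can be used, and that no Gram test does better.

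### 2.3 The asymptotic behaviors

Our main result is a finite-sample bound.

**Theorem 1.** *There is an absolute constant $K$ such that the following hold for all $n\ge2$, $H\ge2$, $p\le q$ and $\delta>0$.*

1. *Every level $\alpha$ test has power at most $\alpha+Kp\,\theta H^{-1/2}$.*
2. *Every level $\alpha$ Gram test has power at most $\alpha+Kg\,\theta H^{-1/2}$.*

For the remaining results we impose the following condition, under which $p$ may be bounded or divergent.

(A) $H$ is fixed, $n\to\infty$, $q\to\infty$, $p\le q$ and $p\delta^2\le1$.

The last requirement excludes only strong signals, since $p\delta^2\le\theta/n$.

Let us recall the statistic of Zhao and Zhu. Put
$$d(X,X')=\arccos\big[(1+\langle X,X'\rangle)\{(1+\|X\|^2)(1+\|X'\|^2)\}^{-1/2}\big].$$
Let $\widehat T_1$ be the average of $d(X_i,X_j)$ over $i\ne j$. Let $\widehat T_2$ be the average of the corresponding within-class means, weighted by the class proportions $n_h/n$. The sample trace correlation is $\widehat{\mathrm T}(X\mid Y)=1-\widehat T_2/\widehat T_1$. We calibrate it by permuting the labels and do not reject if some $n_h<2$. This gives a level $\alpha$ Gram test.

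**Theorem 2.** *Assume Condition (A).*

1. *If $\theta\to\infty$, then $nD^{1/2}\widehat{\mathrm T}(X\mid Y)\to\infty$ in probability, and the power of the trace correlation test tends to one.*
2. *If $\theta=O(1)$, then $nD^{1/2}\widehat{\mathrm T}(X\mid Y)=O_p(1)$.*

Hence trace correlation is rate-optimal among Gram tests when $n=O(q)$. The next theorem shows that the larger gains allowed by Theorem 1 are all achieved.

**Theorem 3.** *Assume Condition (A). If $g\theta\to\infty$, there are level $\alpha$ Gram tests whose power tends to one.*

The tests in Theorem 3 are randomized and use the value of $\delta$. They involve a high-dimensional posterior mean, and we do not claim that they can be computed efficiently.

## 3. Restoring the Matrix Structure

Zhao and Zhu also allow $X$ to be replaced by a feature map $\Psi(X)$. By Theorem 1, a kernel that is a function of $\|X\|$, $\|X'\|$ and $\langle X,X'\rangle$ cannot have a gain of larger order than $g$. We therefore use a map that bounds each singular value separately:
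$$\Psi(X)=p^{1/2}\big(I+pXX^{\mathrm T}/q\big)^{-1/2}X. \tag{3.1}$$
It is continuous and injective. By their Proposition 2, $\mathrm T\{\Psi(X)\mid Y\}$ still characterizes both independence and complete dependence. Computing it takes $O(np^2q)$ additional operations.

**Theorem 4.** *Assume Condition (A). If $p\theta\to\infty$, the power of the permutation test based on $\widehat{\mathrm T}\{\Psi(X)\mid Y\}$ tends to one.*

Under Condition (A), the detection boundary is therefore $\theta\asymp1/p$ for unrestricted tests and $\theta\asymp1/g$ for Gram tests. Vectorization costs a factor of order $p/g$ in squared signal strength. This factor is $p$ when $n\le q$. If $p\to\infty$, it stays bounded exactly when $n$ is at least of order $pq$.

## 4. Discussion

In model (2.1), trace correlation has the best rate available from trace inner products as long as $n=O(q)$. It can nevertheless be improved by a factor of $p$ through one matrix normalization, and no further improvement in rate is possible.

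Three questions remain open. Our results use identity row and column covariances, whereas the simulations of Zhao and Zhu have correlated rows. Theorem 1 allows $H$ to diverge, but we have matched it only for fixed $H$. Finally, we do not know whether a polynomial-time Gram test attains the gain $g$ when $n\gg q$.

## Supplementary Material

We write $|\xi|_s=(\mathbb E|\xi|^s)^{1/s}$. The symbol $\lesssim$ hides constants that may depend on a fixed moment order and, in Sections S3 and S4, on $H$. Auxiliary notation is local to each section.

### S1. Preliminaries

We use two elementary facts.

**(F1)** Let $Q=\sum c_i\chi^2_{1,i}$ have independent terms, $c_i\ge0$ and mean $\mu$. Then $|Q/\mu|_s\lesssim1$. If $\max c_i\le\mu/100$, then also $|\mu/Q|_{48}\lesssim1$, because $\mathbb Ee^{-xQ}\le(1+x\mu/50)^{-50}$.

**(F2)** Let $\Gamma$ be a positive definite $l\times l$ matrix with a rotation-invariant law, and let $\Pi$ be an independent projection of rank $\rho$. Given the eigenvalues, $\mathrm{tr}(\Pi\Gamma)/\mathrm{tr}\,\Gamma$ is a convex combination of $\mathrm{Beta}\{\rho/2,(l-\rho)/2\}$ variables. By Jensen's inequality its $L^s$ norm is $\lesssim\rho/l$. If $\rho\ge200$, the $L^{48}$ norm of its reciprocal is $\lesssim l/\rho$.

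**Lemma 1.** *Let $E=S^{-1/2}Z$ be as in (2.1). Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $S^{-1}$, and let $t$ be their sum.*

1. *We have $|p/t|_s\lesssim1$ and $|1/\lambda_r|_s\lesssim r^2/p$. The variables $t/p$ are tight, and $\mathbb E\sum_l\min(\lambda_l,u)\lesssim(pu)^{1/2}$ for $0<u\le p$.*
2. *Let $q\ge100$. Then $\big|D/\|E\|^2\big|_{48}\lesssim1$. For an independent copy $E'$ and a fixed orthogonal projection $P$ of rank $\rho$ on $\mathbb R^D$,*
$$\left|\frac{\langle PE,PE'\rangle}{\|E\|\,\|E'\|}\right|_8\lesssim\frac{\rho^{1/2}}{D}.$$

*Proof.* Each diagonal entry of $S^{-1}$ is distributed as $1/\chi_1^2$. So $p/t$ is at most an average of $\chi^2_1$ variables.

By Wei (2017, Theorem 1.6), the $r$-th smallest singular value of a $p\times p$ standard Gaussian matrix exceeds $c_1xr/p^{1/2}$ with probability at most $e^{-c_2xr}$. This holds for all $x>1$ and $1\le r\le p$, with absolute constants $c_1,c_2$. It gives the bound on $1/\lambda_r$.

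Let $S'$ be $S$ plus an independent $W_p(j,I)$ matrix, $j\ge2$. Interlacing gives
$$\mathbb E\sum_{l>j}\lambda_l\le\mathbb E\,\mathrm{tr}(S'^{-1})=p/(j-1).$$
Taking $j=\lceil(p/u)^{1/2}\rceil+1$ bounds the truncated sum. For an independent standard normal vector $z$, the form $z^{\mathrm T}S^{-1}z$ is distributed as $\chi_p^2/\chi_1^2$ and is at least $\lambda_1$ times a $\chi_1^2$ variable. Hence $\lambda_1/p$ is tight, and the case $j=2$ shows that $t/p$ is tight.

Given $S$, (F1) bounds the $L^{48}$ norm of $qt/\|E\|^2$ by a constant. This proves the first claim of part 2. Also given $S$, the variable $\langle E,x\rangle$ is normal with variance $\mathrm{tr}(x^{\mathrm T}S^{-1}x)$. By (F2) with $\rho=1$, this variance divided by $t$ has $L^s$ norm $\lesssim\|x\|^2/p$. Hölder's inequality yields $\big|\langle E,x\rangle/\|E\|\big|_8\lesssim\|x\|D^{-1/2}$. Apply this first with $x=PE'/\|E'\|$, and then to $E'$ with $x$ running over an orthonormal basis of the range of $P$. ∎

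### S2. Proof of Theorem 1

Put $A_{ij}=\langle S_iE_i,S_jE_j\rangle$ and $G=(\langle E_i,E_j\rangle)_{i,j\le n}$. Given $S_1,S_2,Z_2$, the variable $A_{12}$ is centered normal with variance at most $\|S_1\|_{\rm op}\|S_2\|_{\rm op}\|Z_2\|^2$. Therefore
$$|A_{12}|_4\lesssim pD^{1/2}. \tag{S.1}$$
The main work is to show how little of $A_{12}$ is visible from $G$.

**Lemma 2.** $|\mathbb E(A_{12}\mid G)|_2\lesssim gD^{1/2}$.

We first deduce the theorem by Gaussian interpolation. Put $w_{ij}=I(Y_i=Y_j)-1/H$. Given the labels, let $N^s=(N_1,\ldots,N_n)$ be centered Gaussian and independent of the noise, with
$$\mathrm{cov}(N_i)=\delta^2I_D,\qquad \mathrm{cov}(N_i,N_j)=\delta^2(1/H+sw_{ij})I_D\quad(i\neq j),\qquad 0\le s\le1.$$
At $s=1$, the matrices $E_i+N_i$ follow (2.1). At $s=0$, they are independent of the labels and are i.i.d. given a common Gaussian shift. A level $\alpha$ test $\Phi$ then rejects with probability at most $\alpha$.

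Let $\Phi_s(x,Y)=\mathbb E\{\Phi(x+N^s,Y)\mid Y\}$. Given the $S_i$, the noise $E=(E_1,\ldots,E_n)$ has a Gaussian density $f$, and $\langle\nabla_i,\nabla_j\rangle f=A_{ij}f$ for $i\ne j$. Differentiating the Gaussian density of $E+N^s$ with respect to its covariance gives
$$\frac{d}{ds}\mathbb E\,\Phi_s(E,Y)=\delta^2\,\mathbb E\Big\{\Phi_s(E,Y)\sum_{i<j}w_{ij}A_{ij}\Big\}.$$
The $w_{ij}$ are centered, uncorrelated and independent of the noise, with variance at most $1/H$. So the derivative is at most $n\delta^2H^{-1/2}|A_{12}|_2$, and (S.1) proves part 1.

The law of $N^s$ is invariant under a common rotation of $\mathbb R^D$. If $\Phi$ is a Gram test, then $\Phi_s(E,Y)$ is therefore a function of $(G,Y)$. We may replace $A_{ij}$ by $\mathbb E(A_{ij}\mid G)$, and Lemma 2 proves part 2.

*Proof of Lemma 2.* Let $r=400\lceil n/q\rceil$. If $r>p$, then $g\gtrsim p$ and (S.1) suffices. Assume $r\le p$, so that $r\asymp k$. Put $q'=\lfloor q/2\rfloor$ and $\nu=rq'$, and note that $100n\le\nu\le D$. Since $(Dr)^{1/2}+rn^{1/2}\lesssim gD^{1/2}$, it suffices to prove
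$$|\mathbb E\{\phi(G)A_{12}\}|\lesssim\{(Dr)^{1/2}+rn^{1/2}\}\,|\phi(G)|_2 \tag{S.2}$$
for smooth, compactly supported functions $\phi$ of a symmetric matrix.

*Step 1: Two orthogonal Gaussian components.* For $a=1,2$, let the columns of $O_a$ be a uniformly random orthonormal basis of the leading $r$-dimensional eigenspace of $S_a^{-1}$. Put $v_a=\lambda_r(S_a^{-1})/2$. Let $J_1,J_2$ be $q\times q'$ matrices that select disjoint sets of columns. Given $S_a$ and $O_a$, we can write
$$E_a=F_a+R_a,\qquad R_a=v_a^{1/2}O_aZ^aJ_a^{\mathrm T},$$
where $Z^a$ is standard Gaussian in $\mathbb R^{r\times q'}$ and $F_a$ is an independent centered Gaussian matrix. Then $\langle R_1,R_2\rangle=0$. Set $F_j=E_j$ for $j\ge3$.

In Steps 2 and 3 we fix $a$ and drop it from $O$, $J$ and $v$. Put $\xi_j=O^{\mathrm T}F_jJ\in\mathbb R^\nu$. For $j\ne a$ this equals $O^{\mathrm T}E_jJ$. Given the $S_i$ and $O$, the $\xi_j$ are independent, and $\xi_j$ has i.i.d. $\mathcal N(0,\Gamma_j)$ columns, where
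$$\Gamma_j=O^{\mathrm T}S_j^{-1}O\quad(j\ne a),\qquad \Gamma_a=O^{\mathrm T}S_a^{-1}O-vI .$$
By rotation invariance, the pairs $(\xi_j,\Gamma_j)$ are also unconditionally independent, and each $\Gamma_j$ has a rotation-invariant law. With $t_j=\mathrm{tr}(S_j^{-1})$, we have $\mathrm{tr}\,\Gamma_a\ge rt_a/(2p)$.

*Step 2: The dual basis.* Let $y_1,\ldots,y_n$ be the basis dual to $\xi_1,\ldots,\xi_n$ in their span. Let $Q_j$ project onto the orthogonal complement of $\{\xi_l:l\ne j\}$. We use the identity $\|y_j\|=1/\|Q_j\xi_j\|$, familiar from the study of small singular values. Define $Q_j^0$ in the same way from $\{\xi_l:l\ne j,\ l\ge3\}$, and put
$$\mu_j=\mathrm{tr}\{Q_j(\Gamma_j\otimes I)\},\qquad\mu_j^0=\mathrm{tr}\{Q_j^0(\Gamma_j\otimes I)\}.$$

The partial trace of $Q_j^0$ over the columns is an $r\times r$ matrix. Its eigenvalues lie in $[0,q']$ and its trace is at least $3rq'/4$, so at least $r/2$ eigenvalues are at least $q'/2$. Hence
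$$\mu_j^0\ge(q'/2)\,\mathrm{tr}(\Pi_j\Gamma_j)$$
for a projection $\Pi_j$ of rank $r/2$ determined by $Q_j^0$. Apply (F2) to $\Gamma_j$ and, when $j\neq a$, also to $S_j^{-1}$. This gives
$$\mathrm{pr}(\mu_j^0<200\,\mathrm{tr}\,\Gamma_j)\lesssim q^{-48},\qquad |qt_j/\mu_j^0|_{48}\lesssim p/r .$$

Let $\mathcal G^a$ be the event that $\mu_j^0\ge200\,\mathrm{tr}\,\Gamma_j$ for every $j$. The projection $Q_j^0-Q_j$ has rank at most two. So $\mu_j^0\ge200\,\mathrm{tr}\,\Gamma_j$ implies $\mu_j\ge\mu_j^0/2\ge100\,\mathrm{tr}\,\Gamma_j$, and (F1) then applies to $\|Q_j\xi_j\|^2$ given $(Q_j,Q_j^0,\Gamma_j)$.

Define $u_j=(\|E_j\|+\|\xi_j\|)\|y_j\|I(\mathcal G^a)$. We have
$$u_j^2\le\frac{(\|E_j\|+\|\xi_j\|)^2}{qt_j}\cdot\frac{2qt_j}{\mu_j^0}\cdot\frac{\mu_jI(\mathcal G^a)}{\|Q_j\xi_j\|^2}.$$
Hölder's inequality and Lemma 1 yield
$$|u_j|_{32}\lesssim(p/r)^{1/2},\qquad|1/v|_s\lesssim r^2/p. \tag{S.3}$$

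*Step 3: A Schatten norm bound.* Define $T=T_a:\mathbb R^\nu\to\mathbb R^D$ by $Tz=\sum_{j\ge3}\langle y_j,z\rangle E_j$. Write $\|T\|_{(4)}^4=\mathrm{tr}\{(TT^{\mathrm T})^2\}$. We claim that
$$\mathbb E\{v^{-2}\|T\|_{(4)}^4I(\mathcal G^a)\}\lesssim nr^2. \tag{S.4}$$
Split $T=P_0T+P_1T+P_2T$, where
$$P_0X=OO^{\mathrm T}XJJ^{\mathrm T},\qquad P_1X=(I-OO^{\mathrm T})X,\qquad P_2X=OO^{\mathrm T}X(I-JJ^{\mathrm T}).$$
Up to an isometry, $P_0T$ is the projection onto the span of the $\xi_j$ minus two rank-one maps. On $\mathcal G^a$ this gives $\|P_0T\|_{(4)}\le n^{1/4}+u_1+u_2$. By (S.3) and $r\le p$, this part satisfies (S.4).

Let $P$ be $P_1$ or $P_2$, and put $x_j=PE_j$. For each $j\ge3$, reflecting the complementary row or column space changes the sign of $x_j$. This operation, with $S_j$ conjugated in the row case, preserves the joint law and leaves all $\xi_l$, all $\Gamma_l$ and $v$ unchanged. We may therefore attach independent random signs to the $x_j$. Averaging $\|PT\|_{(4)}^4$ over these signs gives at most
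$$\sum_{j,l\ge3}\big\{2\|y_j\|^2\|y_l\|^2\langle x_j,x_l\rangle^2+\|x_j\|^2\|x_l\|^2\langle y_j,y_l\rangle^2\big\}.$$

Multiply by $v^{-2}I(\mathcal G^a)$ and take expectations. By (S.3), each diagonal term contributes $\lesssim r^2$. For $j\ne l$, the first summand contributes $\lesssim r^2/D$, by (S.3) and Lemma 1(2).

For the second summand, let $Q$ project onto the orthogonal complement of the $\xi_i$ with $i\notin\{j,l\}$. Inverting the Gram matrix of $Q\xi_j$ and $Q\xi_l$ gives
$$|\langle y_j,y_l\rangle|\le\|y_j\|^2\|y_l\|^2|\langle Q\xi_j,Q\xi_l\rangle| .$$
On $\mathcal G^a$, the summand is thus at most $u_j^4u_l^4\langle Q\xi_j,Q\xi_l\rangle^2/(\|E_j\|\|E_l\|)^2$. The pair $(Q,O)$ is independent of $(E_j,E_l)$, so Lemma 1(2) applies with $\rho\le\nu$. Hölder's inequality with exponents $(2,8,8,4)$ bounds the contribution by a multiple of
$$(r^2/p)^2(p/r)^4\nu/D^2=\nu/q^2\le r^2/\nu .$$
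The total is $\lesssim nr^2+n^2r^2/\nu\lesssim nr^2$, which proves (S.4).

*Step 4: Integration by parts.* Let $\mathcal G=\mathcal G^1\cap\mathcal G^2$. Since $n\le q^2$, we have $\mathrm{pr}(\mathcal G^c)\lesssim q^{-46}$. By (S.1), the event $\mathcal G^c$ contributes $\lesssim|\phi(G)|_2$ to (S.2).

The event $\mathcal G$ is determined by the $S_i$, the $O_a$ and $E_3,\ldots,E_n$. Given these, $E_1$ and $E_2$ are independent Gaussian matrices. Let $\partial_j^a$ denote differentiation in the direction $e_ae_j^{\mathrm T}+e_je_a^{\mathrm T}$. Gaussian integration by parts in $E_1$ and $E_2$ gives
$$\mathbb E\{I(\mathcal G)\phi(G)A_{12}\}=\mathbb E\Big[I(\mathcal G)\Big\{D\,\partial_2^1\phi+\sum_{j,l}G_{jl}\,\partial_j^1\partial_l^2\phi\Big\}\Big]. \tag{S.5}$$

We now integrate back using only $R_1$ and $R_2$. Put $\ell^a=(\langle R_a,F_j\rangle)_{j\le n}$. Then
$$G=(\langle F_j,F_l\rangle)_{j,l}+\sum_{a=1}^2\big\{\|R_a\|^2e_ae_a^{\mathrm T}+e_a(\ell^a)^{\mathrm T}+\ell^ae_a^{\mathrm T}\big\}.$$
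Condition on all $S_i$, $O_a$, $F_j$ and $\|R_a\|$. Then $\partial_j^a=\partial/\partial\ell_j^a$, and $\ell^1,\ell^2$ are independent linear images of uniform vectors on spheres. Their densities are
$$f_a(\ell)\propto\big(\|R_a\|^2-\ell^{\mathrm T}K_a^{-1}\ell\big)_+^{(\nu-n-2)/2},$$
where $K_a$ is the Gram matrix of the $\xi_j$ for the index $a$. The score $s^a=-\nabla\log f_a(\ell^a)$ has entries
$$s_j^a=\gamma_av_a^{-1/2}\langle y_j,Z^a\rangle,\qquad\gamma_a=(\nu-n-2)/\|Z^a_\perp\|^2 .$$
Here $Z_\perp^a$ is the component of $Z^a$ orthogonal to the $\xi_j$.

The densities vanish to high order on the boundaries of their supports. Moreover, $\sum_j\partial_j^aG_{jl}=(n+1)I(l=a)$. Hence (S.5) equals $\mathbb E\{I(\mathcal G)\phi(G)\Theta\}$, where
$$\Theta=\Big\langle\sum_js_j^1E_j,\sum_js_j^2E_j\Big\rangle+(D-n-1)s_2^1-(n+1)s_1^2 .$$

*Step 5: The size of $\Theta$.* All norms in this step include the factor $I(\mathcal G)$. Given the $S_i$, $O_a$ and $F_j$, the two $\gamma_a$ and the projections of the two $Z^a$ on their respective spans are mutually independent. Each $\gamma_a$ is distributed as $(\nu-n-2)/\chi^2_{\nu-n}$, so its moments of the orders used below are bounded. By (S.3) and Lemma 1(2),
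$$\big|s_j^a\|E_j\|\big|_8\lesssim r^{1/2},\qquad|s_j^a|_2\lesssim(r/D)^{1/2}.$$
The last two terms of $\Theta$ therefore have $L^2$ norm $\lesssim(Dr)^{1/2}$.

Put $b_a=\sum_{j\ge3}s_j^aE_j=\gamma_av_a^{-1/2}T_aZ^a$. By (S.4) and $\|T_a\|^4\le n\|T_a\|_{(4)}^4$, the $L^4$ norm of $\|b_a\|$ is $\lesssim(nr)^{1/2}$. So every part of the inner product in $\Theta$ that involves an index $j\le2$ has $L^2$ norm $\lesssim rn^{1/2}$. For the remaining part,
$$|\langle b_1,b_2\rangle|_2^2\lesssim\mathbb E\frac{I(\mathcal G)\|T_1^{\mathrm T}T_2\|^2}{v_1v_2}\le\mathbb E\frac{I(\mathcal G)\|T_1\|_{(4)}^2\|T_2\|_{(4)}^2}{v_1v_2}\lesssim nr^2 .$$
This proves (S.2). ∎

### S3. Proofs of Theorems 2 and 4

We treat two maps together: $\Psi(X)=X$ with $a=1$, and (3.1) with $a=p^{1/2}$. Put $M=a^2\delta^2\le1$ and
$$\rho=(1+\|\Psi\|^2)^{1/2},\qquad w=\Psi/\rho,\qquad u=(1/\rho,w),\qquad L=a/\rho .$$
Let $\varphi(X,X')=\langle u(X),u(X')\rangle$ and $\kappa=\arcsin\varphi$. Then $d\{\Psi(X),\Psi(X')\}=\pi/2-\kappa$.

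*Step 1: The feature maps.* Each map acts on the singular values $x_l$ through a function $f$, equal to $x$ or $p^{1/2}x(1+px^2/q)^{-1/2}$. The Jacobian of such a spectral map is symmetric (see Candès, Sing-Long and Trzasko, 2013). Its eigenvalues are $f'(x_l)$, the ratios $f(x_l)/x_l$ with multiplicity $q-p$, and $\{f(x_l)\pm f(x_j)\}/(x_l\pm x_j)$ for $l<j$. They all lie in $[0,a]$, so $\|\nabla u\|_{\rm op}\le L$.

For $X=E+\delta C$, which is distributed as $(S^{-1}+\delta^2I)^{1/2}Z$, we claim that
$$|L(X)|_4\lesssim aD^{-1/2},\qquad\mathbb E\,\mathrm{div}\,w(X)\gtrsim aD^{1/2}. \tag{S.6}$$
Note that $\mathrm{div}\,w\ge(\mathrm{div}\,\Psi-\|\nabla\Psi\|_{\rm op})/\rho\ge0$. For the identity map, both claims follow from Lemma 1.

For (3.1), we have $f(x)^2\ge\min(px^2,q)/2$. Consequently
$$\|\Psi(X)\|^2\ge\tfrac12\|Z\|^2\min\big(p/\|S\|_{\rm op},\,q/\|Z\|_{\rm op}^2\big),$$
which gives the first claim. Next, $x_l^2\le\|Z\|_{\rm op}^2(\lambda_l+1/p)$. Apply Lemma 1(1) with $u$ a large multiple of $1/p$, using tightness instead when $p$ is bounded. With probability at least $1/2$, at least half of the $x_l$ are then $\lesssim(q/p)^{1/2}$. On this event a fixed positive fraction of the $D$ Jacobian eigenvalues are $\gtrsim a$. Since $\rho^2\le1+D$, the second claim follows.

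*Step 2: The second moment of the kernel.* Let $\mathbb E_s$ refer to $X=E+\delta C$ and $X'=E'+\delta C'$, where corresponding entries of $C$ and $C'$ have correlation $s$. For smooth $F$ with bounded derivatives,
$$\frac d{ds}\mathbb E_sF=\delta^2\,\mathbb E_s\langle\nabla_X,\nabla_{X'}\rangle F. \tag{S.7}$$
Let $y(s)=\mathbb E_s\varphi^2$. The law of $w(X)$ is invariant under left and right orthogonal transformations, so $y(0)\le(\mathbb E\rho^{-2})^2+1/D\lesssim1/D$. By (S.6) and (S.7),
$$|y'(s)|\le2\delta^2\,\mathbb E_s\{L(X)L(X')(D|\varphi|+1)\}\lesssim My(s)^{1/2}+M/D .$$
It follows that $\max_{0\le s\le1}y(s)\lesssim1/D+M^2$. Let $e^2$ be the largest second moment of $\kappa$, given the centers, over all pairs of classes. Since $|\kappa|\le\pi|\varphi|/2$, we obtain $e=O_p(D^{-1/2}+M)$.

*Step 3: Decomposition of the statistic.* Direct calculation gives
$$\Delta:=\widehat T_1-\widehat T_2=\sum_{h<h'}\frac{n_hn_{h'}}{n(n-1)}\,\widehat\mu_{hh'},\qquad\widehat\mu_{hh'}=\bar\kappa_{hh}+\bar\kappa_{h'h'}-2\bar\kappa_{hh'} .$$
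Here $\bar\kappa_{hh'}$ averages $\kappa$ over pairs of distinct observations from the indicated classes. Let $\mu_{hh'}$ be the mean of $\widehat\mu_{hh'}$ given the centers and labels.

The kernels $\kappa$ and $\kappa-\varphi$ are positive semidefinite, by the Taylor series of $\arcsin$. Thus $\mu_{hh'}$ is the squared distance between two mean embeddings. Within a class, the covariance operator of the embedding has norm at most $e$. On the event that all $n_h\ge n/(2H)$, Hoeffding's decomposition therefore bounds the conditional variance of $\widehat\mu_{hh'}$ by a multiple of $\mu_{hh'}e/n+e^2/n^2$. Hence
$$\mu_{hh'}/2-O_p(e/n)\le\widehat\mu_{hh'}\le2\mu_{hh'}+O_p(e/n). \tag{S.8}$$

*Step 4: Power.* Put $\psi(c)=\mathbb E\,w(E+\delta c)$, which is an odd function. We have $\mu_{hh'}\ge\|\psi(C_h)-\psi(C_{h'})\|^2$. Project each coordinate of $\psi(C)$ on the corresponding coordinate of $C$ and integrate by parts. With (S.6), this gives
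$$\mathbb E\|\psi(C)\|^2\ge\delta^2\{\mathbb E\,\mathrm{div}\,w(X)\}^2/D\gtrsim M .$$
The Gaussian Poincaré inequality gives
$$\mathrm{var}\,\|\psi(C_h)-\psi(C_{h'})\|\le2\delta^2\,\mathbb EL^2\lesssim M/D.$$
So $\mu_{hh'}\gtrsim M$ with probability tending to one.

Suppose $a^2\theta=nMD^{1/2}\to\infty$. Then $e/n=o_p(M)$, and (S.8) shows that $\Delta\gtrsim M$ with probability tending to one. As $\widehat T_1\le\pi$, the normalized statistic diverges.

It remains to consider the permutation distribution, under which $\widehat T_1$ is constant. We can write $\Delta=\sum_{i\ne j}c_{ij}\kappa(X_i,X_j)$, where the $c_{ij}$ are symmetric, have zero row sums, and satisfy $\sum c_{ij}^2\lesssim n^{-2}$. By the moment formula of Mantel (1967), such a statistic has permutation mean zero and permutation variance at most
$$\frac{2}{n(n-3)}\sum_{i\neq j}c_{ij}^2\sum_{i\neq j}\kappa(X_i,X_j)^2=O_p(e^2/n^2).$$
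By Chebyshev's inequality the permutation $p$-value tends to zero. This proves Theorem 2(1) and Theorem 4.

*Step 5: Theorem 2(2).* Let $\Psi$ be the identity. Since $\|\nabla_X\varphi\|\le L(X)(1-\varphi^2)^{1/2}$,
$$|\langle\nabla_X,\nabla_{X'}\rangle\kappa|\le(D+1)L(X)L(X')(1-\varphi^2)^{-1/2}.$$
If $P$ projects onto the orthogonal complement of $X'$, then $1-\varphi^2\ge\|PX\|^2/(1+\|X\|^2)$. Given $(S,C,X')$, Anderson's inequality shows that $\|PX\|$ is stochastically at least $\|PE\|$. By (F1) and Lemma 1, both $qt/\|PX\|^2$ and $(1+\|X\|^2)/(qt)$ are bounded in $L^2$. Hence $\mathbb E_s(1-\varphi^2)^{-1}\lesssim1$.

Apply (S.7) to $\arcsin(c\varphi)$ and let $c\uparrow1$. This yields $\mathbb E\mu_{hh'}=2(\mathbb E_1\kappa-\mathbb E_0\kappa)\lesssim\delta^2$. If $\theta=O(1)$, then (S.8) gives $nD^{1/2}\Delta=O_p(1)$. Also $e=o_p(1)$, so $\widehat T_1\to\pi/2$ in probability. ∎

### S4. Proof of Theorem 3

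We show that the supremum of the power over level $\alpha$ Gram tests tends to one. By Theorem 2 and a subsequence argument, we may assume $\theta=O(1)$. Then $g\to\infty$, and hence $k\to\infty$.

Let $N=\lfloor n/2\rfloor$ and $m=\min(N,D)\asymp kq$. Take disjoint index sets $\mathcal I$ and $\mathcal J$ of sizes $N$ and $m$. For $\sigma>0$, put
$$a_1=(Nm)^{1/2}\delta^2D/\sigma,\qquad a_2=Nm^{1/2}\delta^2D/\sigma^2 .$$
At $\sigma_0=(D/k)^{1/2}$, we have $\max(a_1,a_2)\gtrsim g\theta\to\infty$. Fix a large number $\tau$ and choose $\sigma$ so that $\max(a_1,a_2)=\tau$. Then $\eta:=\sigma_0/\sigma\to0$.

*Step 1: Truncation and added noise.* Let $\zeta_i$ and $W_{ij}$ be independent standard normal variables. By Lemma 1 there is a constant $K_0$ such that $\|E_i\|+D^{1/2}\zeta_i\le K_0D^{1/2}$ with probability at least $1/2$. Define
$$\omega_i=I(\|X_i\|+D^{1/2}\zeta_i\le K_0D^{1/2}),\qquad V=\big(\omega_i\omega_j\langle X_i,X_j\rangle/\sigma+W_{ij}\big)_{i\in\mathcal I,\,j\in\mathcal J}.$$
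The test will use only $V$ and the labels, so it is a Gram test.

For the power calculation we make two changes, each of which alters the law of $(V,Y)$ by $o(1)$ in total variation. First, replace $\|X_i\|$ by $\|E_i\|$ in $\omega_i$. This amounts to shifting the $\zeta_i$, and by Lemma 1(2) the Kullback–Leibler cost is at most
$$\frac{n}{2D}\mathbb E(\|X_1\|-\|E_1\|)^2\lesssim n\delta^2/D+n\delta^4\to0 .$$
Second, replace $\langle C_h,C_{h'}\rangle$ by $D\,I(h=h')$ in the expansion of $V$. This shifts $W$, at a cost $\lesssim a_1^2/D\to0$.

Put $\bar E_i=\omega_iE_i$. After these changes, $V=V^0+\Xi$, where $V^0_{ij}=\langle\bar E_i,\bar E_j\rangle/\sigma$, $\Xi=W+B$ and $B=B_1+B_2+B_3$, with
$$(B_1)_{ij}=\frac{\delta^2D}{\sigma}\omega_i\omega_jI(Y_i=Y_j),\qquad(B_2)_{ij}=\frac\delta\sigma\omega_i\langle C_{Y_i},\bar E_j\rangle,\qquad(B_3)_{ij}=\frac\delta\sigma\omega_j\langle C_{Y_j},\bar E_i\rangle .$$
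The $\bar E_i$ are i.i.d. and centered, and their covariance is a multiple of the identity. They satisfy $\mathbb E\|\bar E_i\|^2\asymp D$ and $\mathbb E\|\bar E_i\|^4\lesssim D^2$. Their Gram matrices on the two index sets therefore obey
$$\mathbb E\|G_{\mathcal J}\|^2\lesssim mD^2,\qquad\mathbb E\|G_{\mathcal I}\|^2\lesssim ND^2+N^2D. \tag{S.9}$$

*Step 2: Contiguity.* Let $P$ be the law of $(\bar E,\omega,Y,\Xi)$, and let $Q$ be its law when $B$ is set to zero. Under $P$, given $(\bar E,\omega,Y)$, the matrix $\Xi$ is normal with mean $B_1$ and covariance $I+\Lambda$. Here $\Lambda$ is positive semidefinite, $\|B_1\|\le a_1$, and
$$\|\Lambda\|\le2\delta^2(N\|G_{\mathcal J}\|+m\|G_{\mathcal I}\|)/\sigma^2 .$$
By (S.9), $\mathrm{KL}(P,Q)\le a_1^2/2+\mathbb E\|\Lambda\|^2/4\lesssim\tau^2$. So convergence in probability under $Q$ implies convergence in probability under $P$.

*Step 3: The added noise can be recovered.* We show that
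$$\mathbb E_Q\|\Xi-\mathbb E_Q(\Xi\mid V)\|^2\lesssim\eta Nm. \tag{S.10}$$
We use the identity of Guo, Shamai and Verdú (2005). Let $\xi$ be a square-integrable random vector and $z$ an independent standard normal vector. Let $\mathrm{mmse}(u)$ be the minimum mean squared error for estimating $\xi$ from $\xi+u^{1/2}z$. Then the mutual information is
$$\mathrm{MI}(\xi;\xi+v^{1/2}z)=\frac12\int_0^{1/v}\mathrm{mmse}(1/s)\,ds .$$
Since $\mathrm{mmse}$ is nondecreasing, the left side of (S.10) is at most $2\,\mathrm{MI}(V^0;V)$.

Now take $\xi=\bar E_1$. We claim that $\mathrm{mmse}(u)\lesssim q(pu)^{1/2}$. For $u\ge p$, this follows from $\mathbb E\|\xi\|^2\lesssim D$. For $u<p$, let $(\xi',z')$ be a conditionally independent copy of $(\xi,z)$ given the observation. Then
$$2\,\mathrm{mmse}(u)=\mathbb E\|\xi-\xi'\|^2,\qquad\|\xi-\xi'\|_{\rm op}\le u^{1/2}(\|z\|_{\rm op}+\|z'\|_{\rm op}).$$
Gaussian concentration gives $\mathbb E\{(\|z\|_{\rm op}+\|z'\|_{\rm op})^2-36q\}_+\lesssim1$. The singular values satisfy $s_{2l-1}(\xi-\xi')\le s_l(\xi)+s_l(\xi')$ and $s_l(\xi)^2\le\lambda_l\|Z_1\|_{\rm op}^2$. Lemma 1 now gives
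$$\mathrm{mmse}(u)\lesssim\mathbb E\sum_l\min\{s_l(\xi)^2,qu\}+pu\lesssim q\,\mathbb E\sum_l\min(\lambda_l,u)+pu\lesssim q(pu)^{1/2}.$$

Reveal $\bar E_i+v^{1/2}z_i$ for every $i\in\mathcal I\cup\mathcal J$, with independent $z_i$ and $v=p/(\eta k)^2$. By the identity above, the information revealed is $\lesssim Nq(p/v)^{1/2}\asymp\eta Nm$.

Let $\widehat E_i$ be the resulting posterior means. Both $\bar E_i$ and $\widehat E_i$ have covariance of bounded operator norm. For $i\ne j$, independence then gives
$$\mathbb E\big(\langle\bar E_i,\bar E_j\rangle-\langle\widehat E_i,\widehat E_j\rangle\big)^2\lesssim\mathrm{mmse}(v)\lesssim D/(\eta k).$$
Given the revealed data, the information that $V$ carries about $V^0$ is at most half the total conditional variance of $V^0$. Its expectation is $\lesssim NmD/(\eta k\sigma^2)=\eta Nm$. The chain rule yields $\mathrm{MI}(V^0;V)\lesssim\eta Nm$, which proves (S.10).

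*Step 4: The test.* Bayes' formula defines $\mathbb E_Q(\Xi\mid V)$ for every value of $V$. Let $\widehat\Xi$ be its Frobenius projection onto the convex set $\{\|\cdot\|_{\rm op}\le3N^{1/2}\}$. Put $\varepsilon_i=(H/2)^{1/2}\{I(Y_i=1)-I(Y_i=2)\}$, which has mean zero and variance one. For an $N\times m$ matrix $R$, define
$$U_1(R)=\frac{\sum_{i\in\mathcal I,\,j\in\mathcal J}\varepsilon_i\varepsilon_jR_{ij}}{(Nm)^{1/2}},\qquad U_2(R)=\frac{\sum_{i\ne i'\in\mathcal I}\varepsilon_i\varepsilon_{i'}(RR^{\mathrm T})_{ii'}}{Nm^{1/2}} .$$
Reject when $U_1(\widehat\Xi)^2+U_2(\widehat\Xi)^2>171/\alpha$. Under any null distribution, $\widehat\Xi$ is independent of the labels. The two conditional second moments are then at most $9$ and $162$, so the test has level $\alpha$.

Under $Q$, we have $\|\Xi\|_{\rm op}\le3N^{1/2}$ with probability tending to one. By (S.10),
$$\|\widehat\Xi-\Xi\|^2=o_p(Nm),\qquad\|\widehat\Xi\widehat\Xi^{\mathrm T}-\Xi\Xi^{\mathrm T}\|^2=o_p(N^2m).$$
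Both matrices are independent of the labels under $Q$. Hence $U_l(\widehat\Xi)-U_l(\Xi)=o_p(1)$ for $l=1,2$. By Step 2, the same holds under $P$.

*Step 5: Power.* We work under $P$. With probability tending to one, each class has at least $N/(3H)$ indices with $\omega_i=1$ in $\mathcal I$ and at least $m/(3H)$ in $\mathcal J$. On this event $U_1(B_1)\gtrsim a_1$. Also,
$$\mathbb E\,U_1(B_2+B_3)^2\lesssim N\delta^2D/\sigma^2=a_2m^{-1/2}\to0.$$
Thus, for a constant $c>0$ that does not depend on $\tau$,
$$U_1(\Xi)\ge U_1(W)+ca_1-o_p(1).$$

Next, $\mathbb E\|B\|^2\lesssim a_1^2+a_2m^{1/2}$. In $U_2(W+B)$, the cross terms between $W$ and $B$ have conditional variance $\lesssim\|B\|^2/m=o_p(1)$. The omitted diagonal of $BB^{\mathrm T}$ contributes $O(\|B\|^2N^{-1}m^{-1/2})=o_p(1)$. With $h_l=N^{-1/2}B_l^{\mathrm T}\varepsilon_{\mathcal I}$, it follows that
$$U_2(\Xi)=U_2(W)+m^{-1/2}\|h_1+h_2+h_3\|^2+o_p(1).$$
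We have $\|h_1\|\lesssim a_1$ and $\mathbb E\|h_3\|^2\lesssim m\delta^2D/\sigma^2\to0$.

Given $(\bar E,\omega,Y)$, the vector $h_2$ is centered normal with covariance $\beta G_{\mathcal J}$, where $\beta\gtrsim N\delta^2/\sigma^2$ on the event above. With probability tending to one, $\mathrm{tr}\,G_{\mathcal J}\gtrsim mD$. By (S.9), $\|G_{\mathcal J}\|=O_p(m^{1/2}D)$. Therefore $\|h_2\|^2=\{1+o_p(1)\}\beta\,\mathrm{tr}\,G_{\mathcal J}\gtrsim a_2m^{1/2}$, and
$$U_2(\Xi)\ge U_2(W)+ca_2-o_p(1).$$

Finally, $\mathbb E\,U_1(W)^2=1$, $\mathbb E\,U_2(W)^2\le2$ and $\max(a_1,a_2)=\tau$. For all sufficiently large $\tau$, the limit superior of the probability of not rejecting is thus $\lesssim\tau^{-2}$. Letting $\tau\to\infty$ completes the proof. ∎

## References

Bubeck, S. and S. Ganguly (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices 2018*(2), 588–606.

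Candès, E. J., C. A. Sing-Long, and J. D. Trzasko (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Transactions on Signal Processing 61*(19), 4643–4657.

Ghosh, A., B. Yu, M. Warmuth, and P. Bartlett (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*(4), 1261–1282.

Gupta, A. K. and D. K. Nagar (1999). *Matrix Variate Distributions*. Chapman & Hall/CRC.

Li, Z., Y. Zhang, and S. Arora (2021). Why are convolutional nets more sample-efficient than fully-connected nets? In *International Conference on Learning Representations*. arXiv:2010.08515.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Research 27*(2), 209–220.

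Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *Proceedings of the 21st International Conference on Machine Learning*.

Ramdas, A., S. J. Reddi, B. Póczos, A. Singh, and L. Wasserman (2015). On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*. arXiv:1406.2083.

Wang, L., B. Peng, and R. Li (2015). A high-dimensional nonparametric multivariate test for mean vector. *Journal of the American Statistical Association 110*(512), 1658–1669.

Warmuth, M. K., W. Kotłowski, M. Jones, and E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

Wei, F. (2017). Upper bound for intermediate singular values of random matrices. *Journal of Mathematical Analysis and Applications 445*(2), 1530–1547. Theorem numbering follows arXiv:1606.03931.

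Zhao, D. and L. Zhu (preprint). Detect complete dependence via trace correlation in the presence of matrix-valued random objects. *Statistica Sinica*, doi:10.5705/ss.202023.0154.

Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. *The Annals of Statistics 48*(6), 3366–3394.
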